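# Frustration and Finite-Event Convergence of Analytic Neural Networks at Saturated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few synaptic events an analytic neural network needs when only its triggering times may be chosen. Consider a connected network of $n$ neurons without self-connections, near an equilibrium where the activation slopes satisfy an explicit smallness condition. If some cycle has a negative weight product, at most $120\kappa n$ events per neuron bring the state exactly to the equilibrium, unless it already converges without events. Here $\kappa$ measures the logarithmic spread of the local gains. An example shows that the order $\kappa n$ is optimal. If there is no such cycle, every rule needs infinitely many events from an open set of initial states, and we find each neuron's least event count for a given accuracy up to an additive constant. For connected, zero-diagonal Hopfield networks with generic inputs and high gain, finitely many events therefore suffice from almost every initial state if and only if a negative cycle exists. Our schedules require the model, the equilibrium and exact timing. The lower bounds hold for all rules.

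**Index Terms.** Analytic neural network, event-triggered rule, finite-time convergence, signed graph, lower bound.

## I. Introduction

We consider the analytic neural network of Forti and Tesi [1],

$$\dot x=-Dx-\nabla f(y)+\theta,\qquad y=g(\Lambda x).\tag{1}$$

Here $D=\mathrm{diag}(d_i)$ and $\Lambda=\mathrm{diag}(\lambda_i)$ have positive diagonals, $f$ is analytic, and $g(s)=1/(1+e^{-s})$ acts coordinatewise. The cost $f(y)=-\frac12y^\top Wy$ with symmetric $W$ gives the Hopfield network [2]. At high gain such networks are used to find local minima over $\{0,1\}^n$ [3]. Every trajectory of (1) converges to an equilibrium [1].

Lu, Zheng, Yi and Chen [4] let each neuron hold its synaptic feedback between its own triggering events, in order to save communication. They give a convergence theorem for a relative-error rule with a small threshold. The journal version [5] also forces an event after a fixed timeout, so it always uses infinitely many events. These results leave open how much communication is necessary.

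Event times are known to carry information. Kofman and Braslavsky [6] and Khojasteh *et al.* [7] exploit this with controllers that decode the timing. The model of [4] has no decoder, since a neuron can only hold a value that its feedback actually takes. Closer in spirit is the work of Shi *et al.* [8], who determine when the scheduling of pairwise averages gives exact consensus in finitely many steps. We know of no corresponding result for (1).

In this paper we show that, at equilibria with small slopes, the answer is governed by *frustration*, the presence of a cycle with negative weight product. For connected networks we prove the following.

- Near such an equilibrium, a frustrated network without self-connections needs only $O(\kappa n^2)$ events in total (Theorem 1). This order cannot be improved (Theorem 2).
- A network that is cooperative after sign changes needs $\ln(1/\varepsilon)/\ln(1/\rho_i)+O(1)$ events at neuron $i$ to reach accuracy $\varepsilon$, with an explicit $\rho_i$. This holds on an open set of states near a linearly stable equilibrium (Theorem 3).
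- For zero-diagonal Hopfield networks with generic inputs and high gain, these results give a global criterion (Theorem 4).

The schedule in Theorem 1 is centralized and uses the equilibrium. It marks the limit of what triggering can achieve, and is not a method for computing equilibria.

Section II formulates the problem. Section III constructs the schedule. Section IV proves the lower bounds and the global criterion. Section V gives two examples, one of which shows that the slope condition cannot be removed. Section VI concludes.

**Notation.** $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $e_i$ is the $i$th coordinate vector. Vector inequalities are coordinatewise.

## II. Preliminaries and Problem Formulation

Put $\Phi(x)=D^{-1}[\theta-\nabla f(g(\Lambda x))]$. The equilibria of (1) are the fixed points of $\Phi$. The model of [4] is

$$\dot x_i=d_i(u_i-x_i),\qquad u_i:=\Phi_i(x)\ \text{ whenever neuron } i \text{ fires},\tag{2}$$

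with $u_i$ constant otherwise. All neurons fire at $t=0$, and these initial events are not counted.

A *schedule* gives each neuron a set of further firing times, with finitely many in each bounded interval. Every Zeno-free rule produces a schedule. Under a finite schedule, $x(t)$ tends to the final value of $u$.

**Definition 1.** A schedule *settles* at an equilibrium $x^*$ if it is finite and $x(t)=x^*$ for all large $t$.

Fix an equilibrium $x^*$ and write

$$y^*=g(\Lambda x^*),\qquad W=-\nabla^2f(y^*),\qquad p_i=\lambda_ig'(\lambda_ix_i^*),\qquad P=\mathrm{diag}(p_i).$$

Then $\Phi'(x^*)=D^{-1}WP$. Distinct neurons $i,j$ are neighbours if $w_{ij}\ne0$, and their edge has sign $s_{ij}=\operatorname{sgn}w_{ij}$. **Throughout, $n\ge2$ and this graph is connected.**

The graph is *frustrated* if some cycle has negative sign product, and *balanced* otherwise. It is balanced exactly when there are signs $\sigma_i$ with $\sigma_i\sigma_jw_{ij}\ge0$ for all $i\neq j$ [9].

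Let $B=(b_{ij})=W/\|W\|$, and let $\mu$ be the least nonzero $|b_{ij}|$. Define the local gains and their extremes by

$$a_i=\|W\|\,p_i/d_i,\qquad \alpha=\max_i a_i,\qquad \beta=\min_i a_i .$$

**Definition 2.** The equilibrium is *saturated* if $\alpha\le\mu^2/6$. In that case we put $\kappa=\ln\beta/\ln\alpha\ge1$.

We use two known results.

**Lemma 1** (Poincaré–Miranda [10]). Let $F:[0,T]^n\to\mathbb R^n$ be continuous. Suppose each $F_i$ is positive on one of the faces $t_i=0$, $t_i=T$ and negative on the other. Then $F$ has a zero.

**Lemma 2** ([11]). For a $C^1$ diffeomorphism of $\mathbb R^n$, the points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set.

## III. Finite Triggering Design

### A. The main result

**Theorem 1.** Let $x^*$ be saturated, and let $W$ be frustrated with zero diagonal. There is $\varepsilon_0>0$ such that, whenever

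$$0<\|\Phi(x(0))-x^*\|<\varepsilon_0,$$

some schedule with at most $120\kappa n$ events per neuron settles at $x^*$.

If $\Phi(x(0))=x^*$, the state converges without any event. Thus a bounded number of events gives convergence from a whole neighbourhood of $x^*$.

The proof has five propositions. The negative cycle is used once, to make two neighbours hold values that violate the sign of their edge. This defect then travels through the network and leaves a prescribed small value at each neuron. Those values supply the sign conditions of Lemma 1.

The first four propositions concern the linear system

$$\dot z_i=d_i(v_i-z_i),\qquad v_i:=\phi_i(z)=a_i(Bz)_i\ \text{ whenever } i \text{ fires}.\tag{3}$$

Some neuron has two neighbours, so $\mu\le1/2$ and $\alpha\le\mu/12\le1/24$. Set

$$\delta=\alpha\beta\ge\alpha^{2\kappa},\qquad L=\lceil6\kappa\rceil\le7\kappa .$$

Since $\|\phi(z)\|\le\alpha\|z\|$, the quantity $M=\max(\|z\|,\|v\|)$ never increases. If $j$ is a neighbour of $i$ and $r\ne0$, then

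$$\|z-re_i\|\le\tfrac12\mu|r|\quad\Longrightarrow\quad s_{ij}\operatorname{sgn}(r)\,\phi_j(z)\ge\tfrac12\beta\mu|r|>\delta|r|.\tag{4}$$

### B. Creating a front

Each neuron will be labelled *free*, *pinned* or *parked*. Pinned neurons hold the values that drive the network, and parked neurons store much smaller values for later use.

A *sweep* consists of firing all free neurons together and then waiting a time $\tau$, where $e^{-d_i\tau}\le\alpha$ for all $i$. Neuron $i$ *catches* a value $r$ if it fires at the first instant when $\phi_i(z)=r$. Parking a neuron after a catch does not interrupt the sweeps. A catch that changes the pinned values ends the current run of sweeps. To prove that a catch occurs, we show that otherwise the continuous function $\phi_i(z(t))$ would pass through $r$.

Let $H$ be the pinned set, and let $v^H$ equal $v$ on $H$ and zero elsewhere. The state is *relaxed at level* $c>0$ if

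$$|v_i|=c\ \ (i\in H),\qquad \|z-v^H\|\le2\alpha c,\qquad \|v-v^H\|\le2\alpha c.$$

Such a state has $M\le2c$. If $H=\{i\}$, then (4) applies with $r=v_i$.

**Proposition 1.** Suppose $|v_i|=c$ on $H$ and $M\le2c\delta^{-q}$ for an integer $q\ge1$. Suppose all parked values, including those parked along the way, have modulus at most $\alpha c$. Then the state is relaxed after $qL$ sweeps.

*Proof.* Let $E_\ell=\|z-v^H\|$ after $\ell$ sweeps. During the next sweep, $|v_j|\le\alpha(c+E_\ell)$ for every $j\notin H$. Hence $E_{\ell+1}\le2\alpha E_\ell+\alpha c$, and

$$E_\ell\le3c\,\delta^{-q}(2\alpha)^\ell+\frac{\alpha c}{1-2\alpha}.$$

We have $2\alpha\le\alpha^{3/4}$. For $\ell\ge qL-1\ge5\kappa q$, the first term is therefore at most $3\alpha^{7/4}c<\alpha c/2$. Thus $E_\ell\le2\alpha c$ for $\ell=qL-1$ and $\ell=qL$, which gives both required bounds. ∎

A *front* on an edge $\{i,j\}$ is a relaxed state with $H=\{i,j\}$ and $v_j=-s_{ij}v_i$.

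**Proposition 2.** From any state with $z=v$ and $\|v\|=1$, one can reach a front of level $\delta^n$ with no parked neurons. This takes at most $3nL$ sweeps and $n+1$ other events.

*Proof.* Pin a neuron with $|v_i|=1$, leave the others free, and run $L$ sweeps. Call the single pinned neuron the token.

To pass the token from $i$ to a neighbour $j$, fire and pin $j$, free $i$, and run $L$ sweeps. By (4), the sign of the token is multiplied by $s_{ij}$ and its level by at least $\delta$. By Proposition 1, the new state is relaxed.

Choose a negative cycle $i_0,i_1,\dots,i_{m-1}$, labelled so that $i_1$ is nearest to the token. Write $h=i_0$ and $k=i_{m-1}$. Pass the token along a shortest path to $i_1$, then through $i_2,\dots,k$, and then back to $i_{m-2}$. There are at most $n-1$ passes, so all levels are at least $\delta^{n-1}$. The token never visits $h$, and parking $h$ at a value of modulus $\xi=\delta^n$ is compatible with Proposition 1.

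Let $s$ be the sign of the token at $k$, which is known in advance. Because the cycle is negative, (4) gives $\phi_h$ opposite signs in the relaxed states with the token at $i_1$ and at $k$. Both moduli exceed $\xi$. Between these states, let $h$ catch $-s\,s_{hk}\xi$, and park it.

After the return to $i_{m-2}$, we have $s\phi_k>\xi$. Free the token, pin $h$, and start $nL$ sweeps. Completing them would give $s\phi_k<0$, so $k$ can catch $s\xi$. Pin $k$ and run $nL$ further sweeps. The result is a front on $\{h,k\}$. ∎

### C. Moving the front

**Proposition 3.** Consider a front of level $c$ on $\{i,j\}$ with $v_i=r$. Let $k$ be an unparked neighbour of $i$, possibly $j$. Suppose all parked values have modulus at most $\alpha\delta c$. Neurons other than $i,j,k$ may be parked at such values at any time.

Then at most $3L+1$ sweeps and two other events produce a front on $\{i,k\}$ with $v_i=-\delta r$. On the way, the state satisfies $\|z-re_i\|\le\mu c/2$ at some instant.

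We call this operation a *pivot at $i$*.

*Proof.* By symmetry take $r=c$. Initially $(Bz)_i\le-\mu c+2\alpha c$, so $\phi_i<-\delta c$.

Free $j$, start $L+1$ sweeps, and then wait. If this runs uninterrupted, Proposition 1 and (4) show that each free neighbour $h$ of $i$ receives a value with $s_{ih}v_h>0$ in the last sweep. Only parked neurons can then contribute negatively to $\phi_i(v)$. Hence

$$\phi_i(z(t))\to\phi_i(v)\ge-\alpha\delta c>-\delta c .$$

So $i$ can catch $-\delta c$ at a finite time.

Until that time every new sample has modulus at most $\alpha M\le2\alpha c$. Therefore $|z_h|\le2\alpha c$ for $h\ne i,j$, and $|z_i-c|\le2\alpha c$. At the catch, $|(Bz)_i|\le\delta c/\beta=\alpha c$. Since $b_{ii}=0$, this gives $\mu|z_j|\le3\alpha c$. Saturation now yields $\|z-ce_i\|\le\mu c/2$.

By (4), $s_{ik}\phi_k>\delta c$ at this instant. Keep $i$ pinned at $-\delta c$ and start $L$ sweeps. Completing them would give $s_{ik}\phi_k<0$. Thus, for either sign of $r$,

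$$k\text{ can catch any value with the sign of } s_{ik}r \text{ and modulus at most }\delta c.\tag{5}$$

Choose modulus $\delta c$, pin $k$, and run $L$ more sweeps. ∎

**Proposition 4.** From any state with $z=v$ and $\|v\|=1$, at most $118\kappa n$ events per neuron lead to a state with

$$v_i\,\phi_i(z)<0\qquad\text{for all } i.\tag{6}$$

*Proof.* Apply Proposition 2, and take a spanning tree containing the edge of the front. Call that edge $\{1,2\}$, and root its two sides at $1$ and $2$. Number the other neurons so that the parent $i'$ of $i$ has a smaller index. Put $1'=2$ and $2'=1$, but count neither root as a child.

Let $\pi(i)$ be the neighbour of $i$ with least index in the whole graph. Then $\pi(1)=2$, and $\pi(i)<i$ for $i\ge2$. Define

$$\sigma_1=1,\qquad \sigma_i=-s_{i\pi(i)}\sigma_{\pi(i)},\qquad \eta_i=\sigma_i\mu^i\delta^{5n}\qquad(i\ge2).$$

By symmetry of $W$, the relation for $\sigma_i$ also holds at $i=1$. We will use at most $4n-6$ pivots. All levels will thus be at least $\delta^{5n-6}$, so the $\eta_i$ are admissible parked values in Proposition 3.

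The recursive procedure Clear($i$) starts and ends with the front on $\{i,i'\}$. For each child $j$ of $i$ it does the following.

1. Pivot at $i$ to the edge $\{i,j\}$.
2. Run Clear($j$).
3. Pivot at $i$ back to $\{i,i'\}$.
4. Pivot twice more at $i$, keeping the same edge. During these two pivots, let $j$ catch $\eta_j$, and park it.

The two pivots in step 4 start with opposite signs of $v_i$. By Proposition 3 and (4), $\phi_j$ takes values of both signs with modulus greater than $|\eta_j|$. Hence the catch occurs.

Run Clear(1) and Clear(2). This uses $4(n-2)$ pivots and parks every $j\ge3$ at $\eta_j$. If necessary, pivot once at $1$ to make $v_1<0$. Begin a last pivot at $1$, use (5) to let neuron $2$ catch $\eta_2$, and stop all firing.

Now $\operatorname{sgn}v_i=\sigma_i$ and $|v_{i+1}|\le\mu|v_i|$. In $(Bv)_i$, the term with index $\pi(i)$ has modulus at least $\mu|v_{\pi(i)}|$. The other terms total at most $(1-\mu)\mu|v_{\pi(i)}|$. Hence $(Bv)_i$ has sign $-\sigma_i$. Since $z\to v$, (6) holds after a finite wait.

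There are at most $15nL+4n$ sweeps, and each neuron has at most $9n$ other events. The sum is at most $118\kappa n$. ∎

### D. Exact arrival

**Proposition 5.** Suppose that at some time a state of the nonlinear system (2) satisfies

$$(u_i-x_i^*)\,(\Phi_i(x)-x_i^*)<0\qquad\text{for all } i.\tag{7}$$

Then two more events per neuron suffice to settle at $x^*$.

*Proof.* Measure time from this state $(\bar x,\bar u)$. For $(t_1,\dots,t_n)\in[0,T]^n$, let neuron $i$ fire once, at $t_i$, and set $F=x(T)-x^*$.

For each ordering of the $t_i$, the map $F$ is a composition of continuous maps. These descriptions agree at ties, because firing does not change $x$. Thus $F$ is continuous. Whatever the other firing times are,

$$F_i=\begin{cases}\Phi_i(\bar x)-x_i^*+e^{-d_iT}(\bar x_i-\Phi_i(\bar x)),&t_i=0,\\[2pt] \bar u_i-x_i^*+e^{-d_iT}(\bar x_i-\bar u_i),&t_i=T.\end{cases}$$

For large $T$ these values have opposite signs. Lemma 1 gives firing times with $x(T)=x^*$. Fire all neurons at $T$. Then $x=u=x^*$ forever. ∎

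*Proof of Theorem 1.* Put $\varepsilon=\|P(u(0)-x^*)\|>0$, and let

$$z=P(x-x^*)/\varepsilon,\qquad v=P(u-x^*)/\varepsilon .$$

These variables obey (3) with $\phi$ replaced by

$$\phi^\varepsilon(z)=\varepsilon^{-1}P\big[\Phi(x^*+\varepsilon P^{-1}z)-x^*\big].$$

As $\varepsilon\to0$, this map tends to $\phi$ uniformly on bounded sets.

For each unit vector $\zeta$, record the finite list of firing times that Proposition 4 produces from $z=v=\zeta$. For this fixed list, the final state depends continuously on the initial state and on the sampling map. The inequalities (6) are strict. So there is $r_\zeta>0$ such that the same list produces (7) whenever $\varepsilon$, $\|z-\zeta\|$ and $\|v-\zeta\|$ are all less than $r_\zeta$.

Cover the unit sphere by finitely many balls with centres $\zeta$ and radii $r_\zeta/2$. Choose $\varepsilon_0$ so that $\varepsilon$ is below all the corresponding $r_\zeta$. Take a ball containing $v(0)$, wait until $\|z-v\|<r_\zeta/2$, and run its list. Proposition 5 finishes the schedule with at most $118\kappa n+2\le120\kappa n$ events per neuron. ∎

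**Remark 1.** The rule of [4], [5] keeps the Euclidean norm of the feedback error at most $\gamma\|\dot x\|_2$. For $\gamma<1$ this implies $\|\dot x\|\le C\|x-x^*\|$, which excludes arrival in finite time. Exact arrival therefore requires errors as large as the velocity.

## IV. Lower Bounds and the Global Criterion

The comparison arguments below adapt a standard idea for monotone asynchronous iterations [12]. In them we treat the firing at $t=0$ as an ordinary event, with $u(0^-)=x(0)$. We also use the bounds $3/16\le g'(s)\le1/4$ for $|s|\le1$.

### A. Frustrated networks

**Theorem 2.** Let $n\ge8$ be even, $\kappa\ge1$ and $0<\alpha\le1/54$. There is a Hopfield network with these parameters whose only equilibrium is $0$ and which satisfies the hypotheses of Theorem 1, with the following property. If $x(0)\in(r/2,r)^n$ with $0<r\le1$, every schedule giving $x(t)\to0$ has at least

$$\frac{\kappa(n-6)}6-1$$

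events at each of $n/2$ neurons.

*Proof.* Write $n=2\ell$ and $\beta=\alpha^\kappa$. Take a triangle with $w_{12}=-1$ and $w_{13}=w_{23}=1$, and attach the path $3,4,\dots,n$ with unit weights. Then $\|W\|=3$ and $\mu=1/3$.

Let $D=I$, $\theta=-\frac12W\mathbf 1$ and $\lambda_i=4a_i/3$, where $a_i=\beta$ for $i\le\ell$ and $a_i=\alpha$ for $i>\ell$. We have $\|\Phi(x)\|\le\alpha\|x\|$. So $0$ is the only equilibrium, it is saturated, and $\|x(t)\|\le r$. Along any trajectory,

$$\Phi_i(x(t))=\sum_jw_{ij}c_j(t)x_j(t),\qquad a_j/4\le c_j(t)\le a_j/3 .$$

Fix the schedule and the resulting coefficients $c_j(t)$. Neurons $4,\dots,n$ then form a linear system with input $x_3(t)$. Split its solution as $x^++x^-$, and likewise for $u$. The plus part has the given initial data and zero input, and is nonnegative. The minus part has zero initial data and input $x_3$.

Induction over the events gives

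$$|x_i^-|,\ |u_i^-|\le r\beta^{\min(i,\ell)-3}\qquad(i\ge4).\tag{8}$$

Indeed, each neighbour contributes at most one third of this bound to a new sample.

Let $i>\ell$, and choose a neighbour $j>\ell$. The inequalities

$$x_i^+,u_i^+\ge s,\qquad x_j^+,u_j^+\ge\alpha s/4$$

hold initially with $s=r/2$. They survive the flow and all events of neurons other than $i$. After an event of $i$ they hold with $s$ replaced by $(\alpha/4)^2s$. If $i$ has $N$ counted events in total, then at all times

$$x_i^+\ge\tfrac r2(\alpha/4)^{2(N+1)}\ge r\alpha^{3(N+1)}.$$

By (8), $x_i\to0$ requires $\alpha^{3(N+1)}\le\alpha^{\kappa(\ell-3)}$, which is the stated bound. ∎

The worst-case total number of events in the setting of Theorem 1 is therefore $\Theta(\kappa n^2)$.

### B. Balanced networks

For a fixed initial state, let $N_i(\varepsilon)$ be the least number of events of neuron $i$ with which some schedule reaches $\|x-x^*\|\le\varepsilon$. The other neurons are unrestricted.

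**Theorem 3.** Suppose there are signs $\sigma_j$ such that $-\sigma_j\sigma_k\,\partial_j\partial_kf\ge0$ near $y^*$ for all $j,k$, including $j=k$. Suppose $A=\Phi'(x^*)$ has spectral radius less than one. Then

$$\rho_i=1-\frac1{[(I-A)^{-1}]_{ii}}\in(0,1).$$

For every $x(0)$ sufficiently close to $x^*$ with all $\sigma_j(x_j(0)-x_j^*)>0$, the following hold.

1. Convergence to an equilibrium requires infinitely many events at every neuron.
2. For each $i$, as $\varepsilon\to0$,
$$N_i(\varepsilon)=\frac{\ln(1/\varepsilon)}{\ln(1/\rho_i)}+O(1).$$

*Proof.* Translate $x^*$ to $0$ and change coordinates by the signs $\sigma_j$. Then $\Phi$ preserves order near $0$, and $A$ is nonnegative and irreducible.

In the maximum norm weighted by a Perron vector of $A$, the map $\Phi$ is a contraction on a small closed ball $Q$ about $0$. This ball is a box, so it is invariant under every schedule. Its only equilibrium is $0$. The matrix $G=(I-A)^{-1}=\sum_kA^k$ is positive, and $G_{ii}>1$.

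Fix $i$. For small $s$, the equations

$$h_i=s,\qquad h_j=\Phi_j(h)\quad(j\ne i)$$

have a unique solution $h(s)\in Q$. It is analytic by the implicit function theorem, and $h'(0)=Ge_i/G_{ii}>0$. Since $AG=G-I$,

$$\psi(s):=\Phi_i(h(s))=\rho_is+O(s^2).$$

Choose a small $s_0>0$ such that $h(s_0)\le x(0)$, $h$ increases on $[0,s_0]$, and $0<\psi(s)<s$ on $(0,s_0]$.

The inequalities $x,u\ge h(s)$ survive the flow and the events of every $j\ne i$. After an event of $i$ they hold with $\psi(s)$ in place of $s$. Consequently, after $N$ counted events of $i$,

$$x_i\ge\psi^{N+1}(s_0)>0.$$

A sequence with a small positive first term and $s_{k+1}=\rho_is_k(1+O(s_k))$ is summable. It therefore lies between two positive multiples of $\rho_i^k$. This proves assertion 1 and the lower bound in assertion 2.

For the upper bound, let $i$ hold its value $s>0$ while all other neurons fire together periodically. Contraction gives $x\to h(s)$. Fire $i$ once $\|x-h(s)\|\le s^2$, so that its new value is $\rho_is+O(s^2)$. Repeating this reaches $\|x\|=O(\rho_i^N)$ with $N$ events of $i$. ∎

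### C. Hopfield networks at high gain

**Theorem 4.** Let $f(y)=-\frac12y^\top Wy$, where $W$ is symmetric with zero diagonal and connected graph. Let $\Lambda=\lambda I$, and assume

$$(\theta+Wy)_i\ne0\qquad\text{for all } i \text{ and all } y\in\{0,1\}^n.\tag{9}$$

For all sufficiently large $\lambda$, the following hold.

1. If $W$ is frustrated, then from almost every $x(0)\in\mathbb R^n$ some schedule settles at an asymptotically stable equilibrium of (1).
2. If $W$ is balanced, there is a nonempty open set of initial states from which no finite schedule gives convergence to an equilibrium.

*Proof.* Let $\mathcal E_\lambda$ be the set of equilibria whose Jacobian $-D+WP$ has no eigenvalue with positive real part. By [1], and by Lemma 2 applied to the time-one map, almost every trajectory of (1) converges to a point of $\mathcal E_\lambda$.

We first show that these points are saturated. This is a version of the known high-gain localization at vertices (see [3]). The Jacobian is similar to the symmetric matrix $-D+P^{1/2}WP^{1/2}$. On $\mathcal E_\lambda$, its principal $2\times2$ minors give

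$$p_ip_jw_{ij}^2\le d_id_j.$$

Take $\lambda\to\infty$ and points of $\mathcal E_\lambda$ with $y^*\to\bar y$. Then $x^*\to D^{-1}(\theta+W\bar y)$. If $0<\bar y_i<1$, then $p_i=\lambda y_i^*(1-y_i^*)\to\infty$. Every neighbour $j$ therefore has $\bar y_j\in\{0,1\}$. By (9) and $w_{ii}=0$, the limit of $x_i^*$ is nonzero, which contradicts $0<\bar y_i<1$.

So $\bar y$ is a vertex. By (9), every $x_i^*$ has a nonzero limit, and $p_i\le\lambda e^{-\lambda|x_i^*|}\to0$. By compactness, all points of $\mathcal E_\lambda$ are saturated for large $\lambda$. At each of them $\Phi'(x^*)$ has spectral radius at most $\alpha<1$. They are thus nondegenerate and asymptotically stable, and there are at most countably many.

In the balanced case, apply Theorem 3 to one of them.

In the frustrated case, discard the sets $\{x:\Phi(x)=x^*\}$ for $x^*\in\mathcal E_\lambda$. They are null because $\Phi$ is analytic and nonconstant. Take a remaining $x(0)$ whose trajectory under (1) tends to some $x^*\in\mathcal E_\lambda$. By Grönwall's inequality, fast periodic firing approximates that trajectory on any bounded interval. Hence finitely many events lead to a time at which $0<\|\Phi(x)-x^*\|<\varepsilon_0$. Fire all neurons and apply Theorem 1. ∎

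**Remark 2.** In this proof $\ln a_i=-\lambda(|x_i^*|+o(1))$, with $|x_i^*|$ bounded and bounded away from zero. So $\kappa$ stays bounded as $\lambda\to\infty$. The count in Theorem 1 is local, however, and we do not bound the number of events needed to enter its neighbourhood.

## V. Examples

**Example 1.** The first example of [4] has $D=\Lambda=I$, $\theta=(1,-1)^\top$ and

$$W=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

At its equilibrium $x^*\approx(2.7072,-1.6021)^\top$, the slopes are $p_1\approx0.0586$ and $p_2\approx0.1396$. Theorem 3 applies with $\sigma=(-1,1)$ and gives $\rho_1\approx0.129$ and $\rho_2\approx0.288$. From the initial states in that theorem, every rule asymptotically spends at least about $1.12$ events at neuron 1 and $1.85$ at neuron 2 per decimal digit of accuracy.

**Example 2.** Frustration alone does not suffice. Let $n=7$ and $0<a\le10^{-3}$. Give $W$ zero diagonal and unit off-diagonal entries, except that $w_{12}=w_{21}=-a^2/4$. Take $D=I$, $\Lambda=4aI$ and $\theta=-\frac12W\mathbf1$.

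Since $\|\Phi(x)\|\le6a\|x\|$, the only equilibrium is $0$, and $M=\max(\|x\|,\|u\|)$ never increases. For $\|x\|\le1$ we have $\Phi_i=\sum_jw_{ij}c_jx_j$ with $a/2\le c_j\le a$.

*Claim.* If $x(0)\in(r/2,r)^7$ with $0<r\le1$, then $u(t)>0$ at all times under every schedule. In particular, no finite schedule gives convergence to $0$.

*Proof.* Let $X=\|x\|$, and let $m$ be the third largest coordinate of $x$. As long as $m\ge a^2X$, both $x$ and $u$ stay positive. Indeed, each neuron has a unit-weight neighbour among the three largest coordinates, so every sample is at least $a^3X/2-a^3X/4>0$.

Suppose $m=a^2X$ for the first time at $T$, and put $Y=X(T)$. On $[0,T]$, if neuron $k$ last fired a time $\Delta$ ago, positivity gives

$$u_k=(1-e^{-\Delta})u_k+e^{-\Delta}u_k\le x_k+6aX.\tag{10}$$

Thus $M\le2X$, and hence $X\ge Y/2$ on $[0,T]$.

At time $T$, five coordinates are at most $a^2Y$. Choose three of them with indices outside $\{1,2\}$. Each chosen $x_j(T)$ is an average of $x_j(0)>Y/2$ and earlier samples. So $j$ took a sample of size at most $a^2Y$ at some time $t_j\le T$. At that time

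$$x_k(t_j)\le2aY\le4aX(t_j)\qquad(k\ne j).\tag{11}$$

Therefore $X(t_j)=x_j(t_j)$, and the three times are distinct. Call them $t'<t''<t'''$.

By (10) and (11), $u_k(t_j)\le10aX(t_j)$ for $k\ne j$. All later samples are at most $6aM(t_j)\le12aX(t_j)$. So from $t_j$ to $T$, every coordinate other than $j$ stays at most $12aX(t_j)$. Applying this twice gives $X(t''')\le144a^2X(t')$.

On the other hand, (11) gives $a^2X(t')\le m(t')\le2aY$. Together these yield $Y/2\le288aY$, which is false. Hence $T$ does not exist. ∎

Here $\alpha=6a$ and $\mu=a^2/24$. The saturation condition in Theorem 1 therefore cannot be weakened to $\alpha\le30\sqrt\mu$, nor to any bound on $\alpha$ that is independent of $\mu$.

## VI. Conclusion

For connected networks without self-connections, frustration allows convergence to a saturated equilibrium from nearby states with finitely many events. The worst-case total is $\Theta(\kappa n^2)$. Networks that are cooperative after sign changes instead pay a logarithmic cost in the accuracy on an open set of states, with an explicit optimal constant for each neuron. Two questions remain open: the sharp saturation threshold, which lies between the orders $\mu^2$ and $\sqrt\mu$, and how much of the saving a distributed rule can obtain without knowing the equilibrium.

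## References

[1] M. Forti and A. Tesi, "Absolute stability of analytic neural networks: An approach based on finite trajectory length," *IEEE Trans. Circuits Syst. I*, vol. 51, pp. 2460–2469, 2004.

[2] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Nat. Acad. Sci.*, vol. 81, pp. 3088–3092, 1984.

[3] M. Vidyasagar, "Minimum-seeking properties of analog neural networks with multilinear objective functions," *IEEE Trans. Autom. Control*, vol. 40, pp. 1359–1375, 1995.

[4] W. Lu, R. Zheng, X. Yi, and T. Chen, "Global convergence of analytic neural networks with event-triggered synaptic feedbacks," arXiv:1504.08081, 2015.

[5] R. Zheng, X. Yi, W. Lu, and T. Chen, "Stability of analytic neural networks with event-triggered synaptic feedbacks," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 27, 2016; arXiv:1604.00457.

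[6] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," *Proc. 45th IEEE Conf. Decision and Control*, 2006.

[7] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, vol. 65, 2020; arXiv:1609.09594.

[8] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," *IEEE/ACM Trans. Netw.*, vol. 24, 2016; arXiv:1206.0992.

[9] F. Harary, "On the notion of balance of a signed graph," *Michigan Math. J.*, vol. 2, pp. 143–146, 1953.

[10] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, pp. 545–550, 1997.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.

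[12] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.
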